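# Exactness of Cardinality-Indexed Knapsack Relaxations with Several Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality-indexed formulation splits the linear relaxation of a resource into levels, one for each number of items served. Anjum, Desai and Murthy determined when this relaxation equals the integer hull of a resource with one capacity. We treat resources with $m$ capacities. For $m\le2$ and all admissible level capacities, exactness is equivalent to the integrality of every level. It is also equivalent to an explicit condition: each binding capacity takes at most two values on the items that the level leaves free, and satisfies a divisibility test. Both equivalences fail for $m=3$. For every $m$, if the level capacities are concave in the level, as the original capacities are, exactness forces each binding capacity to take at most $4^{m+2}$ values on the free items. Exponential growth in $m$ is unavoidable. When such level capacities are given, exactness can be decided in time $f(m)$ times a fixed polynomial. The same method decides, within such a bound, whether $m$ arbitrary integer inequalities cut an integral polytope from the unit cube. Recognition is coNP-hard if $m$ is unbounded, if $m=9$ and concavity is dropped, or if $m=2$ and the exact level capacities are not part of the input.

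**Subject classifications:** Programming: integer: theory; Analysis of algorithms: computational complexity.

**Keywords:** multidimensional knapsack; integral polytope; Dantzig–Wolfe bound; fixed-parameter tractability.

## 1 Introduction

A resource in an assignment or network design model is often limited in more than one way. A vehicle has a weight limit and a volume limit, and an agent in multi-resource generalized assignment has one knapsack constraint for each supply that it consumes (Gavish and Pirkul, 1991). Convexifying every resource gives the Dantzig–Wolfe bound, but computing this bound generally means solving multidimensional knapsack problems.

The cardinality-indexed formulation of Murthy and Ransbotham (2019) offers a relaxation of polynomial size. It keeps one linear relaxation, called a level, for each number of items served, and takes the convex hull of the levels. Anjum, Desai and Murthy (2026) determined when this is exact for a resource with one capacity. Their Theorem 2 shows that it is exact precisely when no level has a fractional vertex; they describe these vertices by configurations called straddles. Their Theorem 4 considers levels that carry their tightest valid capacity. Such a level has no straddle precisely when the weights take at most two values, or when that capacity equals the least or the greatest weight of a set of the given size.

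Both proofs use the fact that, with one capacity, a fractional vertex lies on an edge of the hypersimplex. With $m$ capacities a vertex can have $m+1$ fractional components. One capacity can cut off the fractional vertices created by another, and a fractional vertex can be an average of feasible sets from other levels. This paper extends their theorem to several capacities and shows where each of its parts stops being true.

### 1.1 Contributions

**Two capacities.** For $m\le2$ and all admissible level capacities, Theorem 1 characterizes exactness completely. The relaxation is exact if and only if every level is integral. A level is integral if and only if each binding capacity takes at most two values on the free items and meets a divisibility condition. This contains the exactness criterion and the classification of Anjum et al. For $m=1$ it also extends their classification to all admissible level capacities.

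**Any number of capacities.** From $m=3$ on, an exact resource can have fractional levels. The conclusion that there are few weights survives nonetheless. If the level capacities are concave in the level and the relaxation is exact, then each binding capacity takes at most $4^{m+2}$ values on the free items (Theorem 2). The bound does not depend on the number of items or on the size of the weights. Exact resources with $2^{\Omega(m)}$ values exist (Proposition 2).

**Recognition.** Given concave admissible level capacities, exactness is decidable in time $f(m)$ times a fixed polynomial (Theorem 3). This covers the original capacities for every $m$. The theorem also shows that deciding the integrality of $\{x\in[0,1]^n:Ax\le b\}$ is fixed-parameter tractable in the number of rows of $A$. For multi-resource generalized assignment with an outside agent, the test decides whether the Dantzig–Wolfe bound is attained for every cost vector (Corollary 1).

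**Limits.** Recognition becomes coNP-hard when $m$ is unbounded, when $m=9$ and the level capacities need not be concave, and when $m=2$ and the exact level capacities are not supplied (Proposition 3).

### 1.2 Related Literature

Herrmann and Joswig (2008) classify the single hyperplanes that split a hypersimplex without creating a vertex. As Anjum et al. observe, this yields the necessity of two weights for one capacity. It does not cover two capacities, since there each hyperplane may create vertices that the other removes.

Recognizing integral polyhedra is coNP-complete (Papadimitriou and Yannakakis, 1990; Ding et al., 2008). In fixed dimension it is polynomial by vertex enumeration (Kaibel and Pfetsch, 2003). Our polytopes have unbounded dimension and, even for $m=1$, can have exponentially many vertices.

Bader et al. (2018) and Paat et al. (2022) ask how few integer linear forms suffice to recover an integer hull. Under the original capacities, our question is whether the single form $\sum_kx_k$ suffices. The affine totally unimodular decompositions of Bader et al. give a guarantee for all integer right-hand sides, and a totally unimodular matrix with $m$ rows has at most $m^2+m+1$ distinct columns (Heller, 1957). We assume exactness for the given right-hand sides only, and the number of distinct weights can then be exponential in $m$.

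Köppe et al. (2008), Etscheid et al. (2017) and Hojny and Roy (2024) take few distinct weights as a hypothesis. Here that property is deduced from exactness.

**Relation to prior results.** To our knowledge, Theorem 1 for $m=2$ and Theorems 2 and 3 for general $m$ are new. Several tools are borrowed. The restriction to a face of the cube in Proposition 1, the separation argument in Corollary 1 and the use of polymatroid sums in Proposition 3 follow Anjum et al. Solving a problem with few item types as an integer program over the type counts is a standard use of Lenstra (1983); see Etscheid et al. (2017).

**Organization.** Section 2 sets up the model. Section 3 treats two capacities and Section 4 treats any number. Section 5 gives the recognition algorithm, Section 6 gives counterexamples and hardness results, and Section 7 concludes.

## 2 Model and the Cardinality-Indexed Relaxation

Let $K$ be a finite set of items. We write $x(T)=\sum_{k\in T}x_k$ and $|x|=x(K)$, and we identify a set $T$ with its incidence vector $\mathbf 1_T$. A *block* models one resource. It consists of a matrix $D\in\mathbb Z_{\ge0}^{m\times K}$ with rows $d_1,\dots,d_m$ and a vector $u\in\mathbb Z_{\ge 0}^m$. A set $T$ is *feasible* if $D\mathbf 1_T\le u$, and $W$ is the convex hull of the feasible sets. Subsets of feasible sets are feasible.

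Let $L\le|K|$ be any upper bound on the size of a feasible set, and let $\Lambda=\{1,\dots,L\}$. Level capacities $\bar u_\ell\in\mathbb Z^m$, $\ell\in\Lambda$, are *admissible* if $\bar u_\ell\le u$ and every feasible $\ell$-set $T$ satisfies $D\mathbf 1_T\le\bar u_\ell$. We always assume admissibility. The level capacities are called

- *original* if $\bar u_\ell=u$ for all $\ell$;
- *exact* if $L$ is the largest size of a feasible set and $\bar u_{i\ell}$ is the largest value of $d_i(T)$ over feasible $\ell$-sets;
- *concave* if each sequence $(\bar u_{i\ell})_{\ell\in\Lambda}$ is concave.

The original capacities are concave. Level $\ell$ and its set of integer points are

$$P_\ell=\{x\in[0,1]^K:\ |x|=\ell,\ Dx\le\bar u_\ell\},\qquad X_\ell=P_\ell\cap\{0,1\}^K .$$

Thus $X_\ell$ consists of the feasible $\ell$-sets. An empty level counts as integral.

The cardinality-indexed relaxation has variables $(x^\ell,y_\ell)$ with $0\le x^\ell\le y_\ell\mathbf 1$, $|x^\ell|=\ell y_\ell$, $Dx^\ell\le\bar u_\ell y_\ell$ and $\sum_\ell y_\ell\le1$. Summing over $\ell$ projects it onto

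$$Q=\operatorname{conv}\Big(\{(\mathbf 0,0)\}\cup\bigcup_{\ell\in\Lambda}P_\ell\times\{1\}\Big)$$

(Balas, 1998; Anjum et al., 2026, Theorem 1). The block is *exact* if $Q$ does not change when every $P_\ell$ is replaced by $X_\ell$.

We use two standard facts throughout.

- **(F1)** If $x$ is a convex combination of points of the cube with positive coefficients, each of these points agrees with $x$ wherever $x$ is $0$ or $1$.
- **(F2)** If a polytope is given by the bounds $0\le x\le \mathbf 1$ and a system of rank $\rho$, a point in a face of dimension $s$ has at most $\rho+s$ fractional components.

In particular, a vertex of $P_\ell$ has at most $m+1$ fractional components. It cannot have exactly one, because $\ell$ is an integer.

**Lemma 1.** *Every $x\in W$ with $|x|\ge1$ is a convex combination of nonempty feasible sets. Hence a block is exact if and only if $P_\ell\subseteq W$ for all $\ell\in\Lambda$.*

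*Proof.* Choose a representation of $x$ with the least coefficient on $\emptyset$. If this coefficient is positive, then $|x|\ge1$ implies that the representation uses a set $T$ with $|T|\ge2$. For $k\in T$, moving equal amounts from $\emptyset$ and $T$ to $\{k\}$ and $T\setminus\{k\}$ lowers the coefficient, a contradiction. The second statement follows by comparing the faces $y=1$ of the two convex hulls. □

**Definition 1.** Let $P\subseteq[0,1]^K$ be a nonempty polytope. An item $k$ is *fixed* if $x_k=0$ on all of $P$ or $x_k=1$ on all of $P$, and *free* otherwise. A point of $P$ is *central* if it is fractional on every free item. An inequality valid for $P$ is *binding* if it is tight at some central point.

Relative interior points of $P$ are central. Given a linear description of $P$, the free items and binding rows are found by linear programming. To test a row, maximize $\varepsilon$ over the points of $P$ at which the row is tight and $\varepsilon\le x_k\le1-\varepsilon$ for all free $k$.

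**Lemma 2.** *A nonempty polytope $P=\{x\in[0,1]^K:Ax\le b\}$ is described by the bounds, the values of its fixed items and its binding rows.*

*Proof.* Suppose that $z\notin P$ satisfies these constraints, and let $x^0$ be central. The segment from $x^0$ to $z$ leaves $P$ at a point $x\ne z$, where some row violated by $z$ is tight. The point $x$ gives positive weight to $x^0$, so it is central. That row is therefore binding, a contradiction. □

## 3 Exactness with Two Capacities

We first show that, for $m\le2$, the other levels cannot compensate for a fractional vertex.

**Proposition 1.** *If $m\le2$, no fractional vertex of a level lies in $W$.*

*Proof.* Let $v$ be a fractional vertex of $P_\ell$. Let $J$ be its set of fractional components and $T=\{k:v_k=1\}$. Since $|J|\in\{2,3\}$, the integer $s=v(J)$ equals $1$ or $|J|-1$.

The point $v$ is a convex combination of the $\ell$-sets $T\cup S$ with $S\subseteq J$ and $|S|=s$. If all of them were feasible, they would lie in $P_\ell$, and $v$ would not be a vertex. So some such $T\cup S$ is infeasible.

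Suppose that $v\in W$. By (F1), $v$ is a convex combination of feasible sets that lie between $T$ and $T\cup J$. If $s=1$ and $S=\{k\}$, none of these sets contains $k$, which contradicts $v_k>0$. If $s=|J|-1$, then $T\cup J$ is infeasible, so each of these sets has at most $\ell$ items. Their average size is $\ell$, so all those used lie in $P_\ell$. This again contradicts that $v$ is a fractional vertex. □

For a nonempty level, let $O_\ell$ be the set of items fixed at one. Call capacity $i$ *simple at level $\ell$* if $d_i$ takes at most one value on the free items, or takes two values $\alpha<\beta$ on them and

$$\beta-\alpha\quad\text{divides}\quad \bar u_{i\ell}-d_i(O_\ell)-\alpha(\ell-|O_\ell|). \tag{1}$$

**Theorem 1.** *Let $m\le2$. For all admissible level capacities, the following are equivalent:*

*(i) the block is exact;*

*(ii) every level is integral;*

*(iii) at every nonempty level, every binding capacity is simple.*

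*Under exact level capacities, (1) holds automatically. When the level capacities are given, (iii) can be tested in polynomial time.*

*Proof.* Lemma 1 and Proposition 1 show that (i) and (ii) are equivalent. We compare (ii) and (iii) on one nonempty level $P$. Substitute the values of the fixed items, and let $n$ be the number of free items. Then $P$ is a hypersimplex $\Delta\subseteq[0,1]^n$ cut by two inequalities $a^\top x\le a_0$ and $b^\top x\le b_0$. For $m=1$, take the second to be $0\le0$.

*Sufficiency.* By Lemma 2 we may delete the capacities that are not binding. A capacity that is constant on the free items is implied by the cardinality equation, because $P\neq\emptyset$. By (1), each remaining capacity is equivalent on $\Delta$ to $x(S_i)\le h_i$, where $S_i$ is its set of heavier free items and $h_i$ is an integer.

Order the items as $S_1\setminus S_2$, then $S_1\cap S_2$, then $S_2\setminus S_1$, then the rest, taking $S_i=\emptyset$ for a deleted capacity. The rows $\mathbf 1_{S_1}$, $\mathbf 1_{S_2}$ and $\mathbf 1$ now form an interval matrix. This matrix is totally unimodular, so $P$ is integral.

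*Necessity.* Suppose that $P$ is integral, that $a^\top x\le a_0$ is tight at a central point $x^0$, and that $a$ takes $q\ge2$ values. Let $H=\{x\in\Delta:a^\top x=a_0\}$. Since $x^0\in(0,1)^n$, the polytope $H$ has dimension $n-2$ and contains $x^0$ in its relative interior. The set $F=\{x\in H:b^\top x\le b_0\}$ is a face of $P$, so its vertices are binary.

*Step 1: $H$ has a binary vertex $w$ whose neighbors in $H$ are all binary.* If $b^\top x$ is constant on $H$, then $H=F$ and any vertex will do. Otherwise let $w$ be a vertex of $H$ that minimizes $b^\top x$. Then $b^\top w<b^\top x^0\le b_0$, so $w$ is a vertex of $F$.

Each edge $[w,w']$ of $H$ meets $F$ in an edge of $F$, whose second endpoint is binary. A binary point cannot be interior to a segment in the cube, so this endpoint is $w'$.

*Step 2: $q=2$.* Apply (F2) to the midpoint of such an edge. It shows that $w$ and $w'$ differ in at most three components. Since $|w|=|w'|$ and $a^\top w=a^\top w'$, it follows that $w'-w=e_j-e_k$ with $a_j=a_k$.

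Every edge direction at $w$ thus sums to zero on each of the $q$ weight classes. Such vectors form a space of dimension $n-q$, whereas the edge directions at $w$ span a space of dimension $n-2$. Hence $q=2$. The equation $a^\top w=a_0$ at the binary point $w$ then gives (1). The same argument applies to the other capacity.

Under exact level capacities, $\bar u_{i\ell}$ is attained by a binary point of $P_\ell$, which again gives (1). Finally, testing (iii) needs only the linear programs described after Definition 1. □

To recover Theorem 4 of Anjum et al., take $m=1$ and exact level capacities. If $\bar u_\ell$ is the least or the greatest weight of an $\ell$-set, the capacity is either constant on the free items or not binding. Otherwise it is binding and all items are free, so the level is integral exactly when there are two weights.

For $m=2$, Theorem 1 shows for instance that a resource whose items come in two weights and two volumes is exact under exact level capacities.

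## 4 Exactness with Any Number of Capacities

For $m\ge3$, a fractional vertex of a level can lie in $W$ (Example 1), so the levels can no longer be treated separately. The next lemma therefore allows the binary points to lie outside the polytope. Its proof finds one small set of items that serves as a reference for all the others: every other coefficient is, up to sign and a common shift, a subset sum of the reference coefficients.

**Lemma 3.** *Let $P=\{x\in[0,1]^K:Ax\le b\}$ be nonempty, with $\operatorname{rank}A\le\rho$. Let $Y\subseteq\{0,1\}^K$ satisfy $P\subseteq\operatorname{conv}Y$. Suppose that $c$ lies in the row space of $A$, and that $c^\top x\le\gamma$ is valid for $Y$ and binding for $P$. Then $c$ takes at most $4^{\rho+1}$ values on the free items of $P$.*

*Proof.* Let $K'$ be the set of free items, and let $x^0$ be a central point with $c^\top x^0=\gamma$. Choose $B\subseteq K'$ with $|B|\le\rho$ whose columns span the columns of $A$ indexed by $K'$.

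*Step 1: the reference set.* Let $v$ be a vertex of

$$R=\{x\in[0,1]^K:\ Ax=Ax^0,\ \ x_k=x^0_k\ \text{ for all } k\in B\cup(K\setminus K')\}.$$

By (F2), applied to the coordinates in $K'\setminus B$, the point $v$ has at most $\rho$ fractional components outside $B$. Let $G$ be the set of all its fractional components. Then $B\subseteq G\subseteq K'$ and $|G|\le2\rho$.

Every $x\in[0,1]^K$ with $Ax=Ax^0$ lies in $P$. It also satisfies $c^\top x=\gamma$, because $c$ is in the row space of $A$.

*Step 2: moving one more item.* Fix $j\in K'\setminus G$. Let $\sigma=1$ if $v_j=0$ and $\sigma=-1$ if $v_j=1$. There is a vector $\theta$ supported on $B$ with $A\theta=Ae_j$. As $v$ is fractional on $B$, the point

$$v^j=v+\varepsilon\sigma(e_j-\theta)$$

lies in the cube for small $\varepsilon>0$. It satisfies $Av^j=Ax^0$, so $v^j\in P$ and $c^\top v^j=\gamma$.

*Step 3: passing to a binary point.* Write $v^j$ as a convex combination of points of $Y$ with positive coefficients. By validity, each of these points satisfies $c^\top y=\gamma$. By (F1), each agrees with $v$ outside $G\cup\{j\}$. Since $v^j_j\ne v_j$, one of them has $y_j=1-v_j$. For this point, $c^\top(y-v)=0$ reads

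$$c_j=\sigma\sum_{k\in G}c_k(v_k-y_k). \tag{2}$$

Neither $v$ nor $G$ depends on $j$. The right side of (2) therefore depends only on $\sigma$ and on the restriction of $y$ to $G$, and it takes at most $2^{2\rho+1}$ values. The items of $G$ contribute at most $2\rho$ further values, and $2^{2\rho+1}+2\rho\le4^{\rho+1}$. □

**Theorem 2.** *Let $m$ be arbitrary and let $P_\ell$ be nonempty. Suppose that either*

*(a) $P_\ell$ is integral, or*

*(b) the block is exact and its level capacities are concave.*

*Then every capacity that is binding at level $\ell$ takes at most $4^{m+2}$ values on the free items of that level.*

*Proof.* The system that defines $P_\ell$ has rank at most $m+1$. Let capacity $i$ be binding. In case (a), apply Lemma 3 with $Y=X_\ell$ and $c=d_i$.

In case (b), let $Y$ be the family of nonempty feasible sets, so that $P_\ell\subseteq\operatorname{conv}Y$. By concavity there is a real $\lambda$ with $\bar u_{i\ell'}\le\bar u_{i\ell}+\lambda(\ell'-\ell)$ for all $\ell'\in\Lambda$. By admissibility, the inequality

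$$(d_i-\lambda\mathbf 1)^\top x\le\bar u_{i\ell}-\lambda\ell$$

is then valid for $Y$. On $P_\ell$ it coincides with capacity $i$, so it is binding. Lemma 3 applies with $c=d_i-\lambda\mathbf 1$, and this shift does not change the number of distinct values. □

## 5 Recognition and the Dantzig–Wolfe Bound

Theorem 2 leaves two cases. Either some binding capacity has too many values, which certifies that the block is not exact, or each level has few types of items. We now handle the second case.

Given a partition $\mathcal C$ of $K$, an *$h$-description over $\mathcal C$* consists of the bounds $0\le x\le\mathbf 1$ and at most $h$ integer inequalities whose coefficients are constant on each class of $\mathcal C$.

We use the theorem of Lenstra (1983) in the form given by Kannan (1987). Whether a rational system in $t$ variables has an integer solution can be decided in time $t^{O(t)}$ times a fixed polynomial in the input length.

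**Lemma 4.** *Let $P,R_1,\dots,R_s$ be given by $h$-descriptions over a partition $\mathcal C$ with $t$ classes. Let $Y$ be the set of binary points of $R_1\cup\dots\cup R_s$. For some computable function $g$, the inclusion $P\subseteq\operatorname{conv}Y$ can be decided in time $g(t,s,h)$ times a fixed polynomial in the input length.*

*Proof.* A vertex of $P$ has at most $h$ fractional components. By (F1), the inclusion therefore fails if and only if there are a set $J$ with $|J|\le h$, a family $\mathcal S$ of subsets of $J$, a set $T\subseteq K\setminus J$ and a vector $z\in[0,1]^J$ such that

1. $\mathbf 1_T+z\in P$;
2. $z\notin\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}$;
3. $\mathbf 1_{T\cup S}\notin Y$ for every $S\subseteq J$ that is not in $\mathcal S$.

We enumerate the following choices.

- The set $J$, up to permutations within classes, and the family $\mathcal S$.
- For condition 2, an inequality to be violated by $z$, taken from a fixed description of the convex hull. If $\mathcal S=\emptyset$, use $0\le-1$.
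- For condition 3, and for each $S\notin\mathcal S$ and each $R_i$, an inequality of $R_i$ to be violated by $\mathbf 1_{T\cup S}$.

The number of choices is bounded in terms of $t$, $s$ and $h$.

For each choice, $T$ enters the conditions only through the $t$ integers $n_C=|T\cap C|$, which range over $0\le n_C\le|C\setminus J|$. The conditions form a system of weak and strict linear inequalities in $(n_C)$ and $z$, and the number of inequalities is bounded in terms of the parameters.

Eliminate the at most $h$ real variables $z$ by Fourier–Motzkin elimination. This increases the encoding length by a factor bounded in terms of the parameters. Clear denominators, and replace each strict inequality by the equivalent weak inequality on integer points. What remains is an integer feasibility problem in $t$ variables. □

**Theorem 3.** *There is a computable function $f$ such that each of the following can be decided in time $f(m)$ times a fixed polynomial in the input length.*

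*(a) Given an integer matrix $A$ with $m$ rows and an integer vector $b$, whether $\{x\in[0,1]^K:Ax\le b\}$ is integral.*

*(b) Given a block with $m$ capacities, a bound $L$ and concave admissible level capacities, whether the block is exact. In particular, this applies to the original capacities with $L=|K|$.*

*Proof.* (a) Let $P$ be the polytope. We may assume that it is nonempty, and we compute its free items and binding rows. If some binding row takes more than $4^{m+1}$ values on the free items, then $P$ is not integral, by Lemma 3 with $Y=P\cap\{0,1\}^K$.

Otherwise, form one class $Z$ from the items fixed at zero and one class $O$ from those fixed at one. Group the free items by their coefficients in the binding rows. This gives at most $4^{m(m+1)}+2$ classes.

By Lemma 2, $P$ has an $(m+2)$-description over this partition. It consists of $x(Z)\le0$, $x(O)\ge|O|$, and the binding rows with the values of the fixed items substituted. Apply Lemma 4 with $s=1$ and $R_1=P$.

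(b) Compute the free items and binding capacities of every nonempty level. If a binding capacity takes more than $4^{m+2}$ values on the free items, the block is not exact, by Theorem 2(b). Otherwise, as in (a), each nonempty level $P_\ell$ has an $(m+4)$-description over a partition $\mathcal C_\ell$ with at most $4^{m(m+2)}+2$ classes.

Let $Y_\ell$ be the union of the sets $X_{\ell'}$ with $\ell'\in\Lambda$ and $|\ell'-\ell|\le m$. We claim that $P_\ell\subseteq W$ if and only if $P_\ell\subseteq\operatorname{conv}Y_\ell$. One direction is clear, and integral vertices of $P_\ell$ lie in $Y_\ell$. So let $v\in W$ be a fractional vertex of $P_\ell$, with set $J$ of fractional components. By Lemma 1 and (F1), $v$ is a convex combination of nonempty feasible sets that agree with $v$ outside $J$. Since $1\le v(J)\le|J|-1\le m$, their sizes differ from $\ell$ by at most $m$. This proves the claim.

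For each nonempty level $\ell$, take the common refinement of the partitions of the at most $2m+1$ nonempty levels within distance $m$. Its number of classes is bounded in terms of $m$, so Lemma 4 decides whether $P_\ell\subseteq\operatorname{conv}Y_\ell$. By Lemma 1, the block is exact if and only if every test succeeds. □

Now let several blocks be coupled only through their aggregated variables. The Dantzig–Wolfe bound $z_{\rm DW}$ is obtained by replacing each $Q$ with its integer hull. If all blocks are exact, the cardinality-indexed bound $z_{\rm CI}$ therefore equals $z_{\rm DW}$. For assignment models the converse also holds.

**Corollary 1.** *Consider generalized assignment in which each agent has at most $m$ capacities, and an outside agent with no capacity and no fixed cost can take any job. Then $z_{\rm CI}=z_{\rm DW}$ for every cost vector if and only if every agent is exact. Given the level capacities, this is decidable in polynomial time if $m\le2$, and in time $f(m)$ times a fixed polynomial if they are concave.*

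*Proof.* If an agent is not exact, Lemma 1 gives a point $v\in P_\ell\setminus W$. Choose $c$ with $c^\top v<\min_{x\in W}c^\top x$. Give that agent the costs $c$, and set all other costs to zero. Assigning $v$ to that agent and the remainder to the outside agent gives

$$z_{\rm CI}\le c^\top v<\min_{x\in W}c^\top x\le z_{\rm DW}.$$

The running times follow from Theorems 1 and 3. □

## 6 Limits of the Results

The following device realizes any system with a cardinality equation as the top level of a block.

**Lemma 5.** *Let $P=\{x\in[0,1]^K:|x|=\ell,\ Ax\le b\}$, where $1\le\ell\le|K|$ and $Ax\le b$ consists of $m$ integer rows $a_i^\top x\le b_i$. Let $M$ be an integer greater than every $\|a_i\|_1+|b_i|$. Define a block by $d_i=a_i+M\mathbf 1$ and $u_i=b_i+M\ell$, with $L=|K|$ and the original capacities. Then the levels below $\ell$ are hypersimplices, level $\ell$ is $P$, and the levels above $\ell$ are empty. The block is exact if and only if $P$ is integral.*

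*Proof.* We have $d_i^\top x-u_i=a_i^\top x-b_i+M(|x|-\ell)$, which gives the description of the levels. Since $|x|\le\ell$ is valid for $W$, the inclusion $P\subseteq W$ holds only if $P\subseteq\operatorname{conv}X_\ell$. Now apply Lemma 1. □

### 6.1 Three Capacities

For $m=3$, the only implication of Theorem 1 that survives is the one from (ii) to (i).

**Example 1.** Take the items $0,1,2,3$ and the capacities $x_0+x_k\le1$ for $k=1,2,3$. The matrix is the incidence matrix of a star, so it is totally unimodular and the block is exact. All weights are $0$ or $1$, so (iii) holds as well. Yet level 2 contains $(\frac12,\frac12,\frac12,\frac12)$, while no feasible pair contains item $0$. Hence (ii) fails. Applying Lemma 5 to this level gives a block for which (iii) holds and (i) fails.

Next replace the third capacity by the sum of the first two, $2x_0+x_1+x_2\le2$. Level 2 is now integral, by the interval-matrix argument of Theorem 1. The new capacity takes three values and is tight at the central point $(\frac12,\frac12,\frac12,\frac12)$. Lemma 5 turns this level into a block for which (i) and (ii) hold and (iii) fails.

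### 6.2 Exponentially Many Weights

**Proposition 2.** *Let $t\ge3$ be odd and $m=3t+1$. There is a block with $m$ capacities whose levels are all integral under the original capacities, and in which a binding, facet-defining capacity of one level takes at least $2^t/(t+1)$ values on the free items.*

*Proof.* Take $m$ base items: three of weight $2^i$ for each $i=0,\dots,t-1$, and one of weight $0$. Let $a$ be this weight vector and let $\ell=2t$. Let $T$ contain two items of each positive weight, and put $\beta=a(T)$.

The following changes to $T$ preserve its size and weight.

- Exchange an item of $T$ for the third item of the same weight. This gives $2t$ sets.
- For some $i\le t-2$, replace both items of weight $2^i$ by the third item of weight $2^{i+1}$ and the item of weight $0$. This gives $t-1$ sets.

The $3t-1$ difference vectors are linearly independent. Indeed, the first $2t$ form a basis of the vectors that sum to zero on every weight class, and the class sums of the other $t-1$ form a triangular system. Together with $T$, we thus have $m-1$ affinely independent $\ell$-sets of weight $\beta$. Add any $\ell$-set of smaller weight to obtain $m$ affinely independent *base vertices*.

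For every set $S$ of $\ell-1$ base items, introduce a new item $k_S$ and a new vertex $S\cup\{k_S\}$. The base vertices and new vertices are affinely independent, and their number equals the number of items. Their convex hull $P$ is therefore a simplex of full dimension in the hyperplane $|x|=\ell$.

The facet of $P$ opposite $S\cup\{k_S\}$ is the bound $x_{k_S}\ge0$. So $P$ is described by the bounds, the equation $|x|=\ell$, and $m$ further inequalities, one for each base vertex. The inequality opposite the last base vertex is

$$\sum_{k\text{ base}}a_kx_k+\sum_S\big(\beta-a(S)\big)x_{k_S}\le\beta. \tag{3}$$

Let $S$ contain three items from $(t-1)/2$ of the positive weight classes, and one item from each of the other positive classes. Then $|S|=\ell-1$. Different choices of the classes give different values of $a(S)$, by uniqueness of binary expansions. So (3) has at least $\binom{t}{(t-1)/2}\ge2^t/(t+1)$ distinct coefficients.

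In particular, (3) has at least three distinct coefficients. No coordinate can then be constant on this facet, since otherwise the normal of the facet would take only two values. The barycenter of the facet is therefore fractional in every coordinate, so all items are free and (3) is binding. Lemma 5 completes the proof. □

Together with Theorem 2, this shows that the largest possible number of values under either hypothesis of that theorem is $2^{\Theta(m)}$.

### 6.3 Hardness

**Proposition 3.** *Deciding exactness is coNP-hard in each of the following settings:*

*(a) $m$ is part of the input and the level capacities are the original ones;*

*(b) $m=2$, the level capacities are the exact ones, and the input consists only of $D$ and $u$;*

*(c) $m=9$, and $L$ and admissible level capacities, not necessarily concave, are part of the input.*

*Proof.* (a) Ding et al. (2008) prove that deciding the integrality of $R=\{x\in\mathbb R^n_{\ge0}:Ax\ge\mathbf 1\}$ for a zero-one matrix $A$ is coNP-complete.

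The polyhedron $R$ is integral if and only if $R\cap[0,1]^n$ is. For one direction, the vertices of $R$ lie in the cube. For the other, if $R$ is integral, then every point of $R\cap[0,1]^n$ dominates a convex combination of binary points of $R$. Its components can then be reached one at a time within the hull of the binary points, because changing a zero to a one keeps a point in $R$.

Now apply Lemma 5 with $\ell=n$ to $\{(x,x')\in[0,1]^{2n}:x+x'=\mathbf 1,\ Ax\ge\mathbf 1\}$.

For (b) and (c) we use subset sum with prescribed cardinality, which is NP-complete. Given positive integers $a_k$ for $k\in N$ and positive integers $t$ and $\tau$, it asks for a $t$-set $B\subseteq N$ with $a(B)=\tau$. We may assume that $t\ge2$, that $a$ takes at least three values, and that $\tau$ lies strictly between the least and greatest weights of a $t$-set. The other instances are solvable in polynomial time.

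(b) Take the block of Lemma 5 for $a^\top x\le\tau$ and $-a^\top x\le-\tau$ with $\ell=t$, and give it the exact level capacities. If there is no solution, then $L=t-1$ and every level is a hypersimplex, so the block is exact. If there is a solution, level $t$ is the section $a^\top x=\tau$ of the hypersimplex. All its items are free and both capacities are binding. By Theorem 1, the block is not exact.

(c) *Step 1: the block.* The items are those of $N$, a set $E$ of four further items, and one item $c$. Three capacities define the feasible sets:

$$|x|+3x_c\le t+4,\qquad x(N)+x_c\le t+1,\qquad x(N)+2x(E)\le t+7. \tag{4}$$

A set is feasible exactly when it is of one of the following kinds:

- it contains $c$ and has at most $t+1$ items;
- it omits $c$, and has at most three items of $E$ and at most $t+1$ items of $N$;
- it omits $c$, contains $E$, and has at most $t-1$ items of $N$.

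Let $L=t+4$. Use the original capacities in (4) at all levels, except that the first is lowered to $t+3$ at level $t+3$.

Put $M=a(N)+\tau$ and $\eta=1/(10M)$. Write $\mu=x_c$, $\delta=x(E)+3\mu-3$ and $a(x)=\sum_{k\in N}a_kx_k$. At level $t+2$ only, impose six more inequalities:

$$\mu+x_k\le1\quad(k\in E),\qquad \mu+\frac\delta4\pm\eta\,\big(a(x)-\tau\big)\le\frac12+\frac\eta2. \tag{5}$$

Every feasible $(t+2)$-set satisfies (5), because it has $\mu=0$, $\delta\le1$ and $\eta|a(x)-\tau|\le1/10$.

After scaling and adding multiples of the equation $|x|=t+2$, these six rows have nonnegative integer coefficients. Give them original capacities, and level capacities at all other levels, that are large enough to impose nothing. The result is a block with nine capacities and admissible level capacities.

All levels other than $t+2$ are integral. Up to level $t+1$, every set is feasible. At levels $t+3$ and $t+4$ we have $x_c=0$, and the other capacities reduce to integer bounds on $x(N)$ and $x(E)$. So the block is exact if and only if $P_{t+2}\subseteq W$.

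*Step 2: a solution makes the block inexact.* Let $B$ be a solution. By the list of feasible sets, the inequality $3x_c+x(E)+x(B)\le t+3$ is valid for $W$. Consider the point

$$x_N=\mathbf 1_B,\qquad \mu=\tfrac12+\tfrac\eta3,\qquad x_k=\tfrac14(2-\mu)\quad(k\in E).$$

It has $|x|=t+2$ and $\delta=2\eta/3$, and it satisfies (4) and (5). It violates the valid inequality by $\delta>0$.

*Step 3: a sufficient condition for membership in $W$.* Let $x\in P_{t+2}$ and $\varepsilon=\max\{\delta,0\}$. We show that $x\in W$ provided that

$$x(B)\le t-\varepsilon\quad\text{for every $t$-set }B\subseteq N. \tag{6}$$

The first four inequalities of (5) give $\mu+\delta\le1$. Hence $p=1-\mu-\varepsilon$ is nonnegative. They also give $\varepsilon\le x_k\le1-\mu$ for $k\in E$; when $\delta>0$, the lower bound follows from $x_k\ge x(E)-3(1-\mu)=\delta$. Moreover $x(E)-4\varepsilon\le3p$. Therefore

$$x_E=\varepsilon\mathbf 1+p\,z\quad\text{for some }z\in[0,1]^E\text{ with }|z|\le3. \tag{7}$$

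The level equation gives

$$x(N)=t-1+2\mu-\delta. \tag{8}$$

We next verify that

$$x(N)\le t+1-\mu-2\varepsilon. \tag{9}$$

If $\delta\le0$, this is the second capacity in (4). If $\delta>0$, then by (8) it is equivalent to $3\mu+\delta\le2$. This holds because (5) implies

$$3\mu+\delta=\tfrac83\big(\mu+\tfrac\delta4\big)+\tfrac13(\mu+\delta)\le\tfrac43(1+\eta)+\tfrac13\le2.$$

Let $U_s=\{y\in[0,1]^N:|y|\le s\}$. This is the polymatroid of the function $B\mapsto\min\{|B|,s\}$. The polymatroid of a sum of nondecreasing submodular functions that vanish on $\emptyset$ is the Minkowski sum of their polymatroids (Schrijver, 2003, Theorem 44.6). Thus $x_N\in\mu U_t+\varepsilon U_{t-1}+pU_{t+1}$ if and only if, for all $B\subseteq N$,

$$x(B)\le\mu\min\{|B|,t\}+\varepsilon\min\{|B|,t-1\}+p\min\{|B|,t+1\}.$$

For $|B|<t$ this follows from the bounds. For $|B|=t$ it is (6), and for $|B|>t$ it follows from (9).

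Combining this with (7), and listing coordinates in the order $(c,E,N)$, we obtain

$$x=\mu\,(1,\mathbf 0,y^1)+\varepsilon\,(0,\mathbf 1,y^2)+p\,(0,z,y^3),$$

where $y^1\in U_t$, $y^2\in U_{t-1}$ and $y^3\in U_{t+1}$. Each of the three points is a convex combination of feasible sets of one of the three kinds. Hence $x\in W$.

*Step 4: an inexact block yields a solution.* Let $x\in P_{t+2}\setminus W$. Then (6) fails for some $B$. Since $x(B)\le t$, this forces $\delta>0$ and $x(B)>t-\delta$. By (8), $x(N\setminus B)<2\mu-1$, and so $\mu>\frac12$. The last two inequalities of (5) say that

$$\big(\mu-\tfrac12\big)+\tfrac\delta4+\eta\,|a(x)-\tau|\le\tfrac\eta2 .$$

It follows that $|a(x)-\tau|<\frac12$ and

$$\|x_N-\mathbf 1_B\|_1=t-x(B)+x(N\setminus B)<\delta+2\mu-1\le2\eta.$$

Hence $|a(B)-\tau|<\frac12+2\eta M<1$. Both numbers are integers, so $a(B)=\tau$. □

Proposition 2 of Anjum et al. decides exactness under exact level capacities from the original data of a single capacity. Part (b) shows that no polynomial test of this kind exists for two capacities unless $\mathrm P=\mathrm{NP}$. Part (c) shows that, under the same assumption, concavity cannot be removed from Theorem 3(b).

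## 7 Conclusions

For all admissible level capacities, the exactness criterion and the two-weight classification extend from one capacity to two, and both fail for three. For any number of capacities and concave level capacities, exactness still limits the binding capacities to $2^{O(m)}$ weights on the free items. This limit makes exactness recognizable in fixed-parameter time when the level capacities are given.

The results have limits. For $m\ge3$ we give a necessary condition and a decision procedure, but no explicit list of the exact blocks. The function $f$ obtained from our proof is very large, so Theorem 3 is a complexity result and not a practical test.

Three questions remain open. The first is the complexity of recognition for $3\le m\le8$ when the given level capacities are not concave. The second is the base of the exponential in Theorem 2, for which our bounds are $2^{1/3}$ and $4$. The third is whether the number of distinct weight vectors in the binding capacities, which we bound by $2^{O(m^2)}$ on the free items, is in fact $2^{O(m)}$.
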